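# Finite-time explosion in non-convex sweeping processes with maximal monotone operators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study when a prox-regular constraint can drive a maximal monotone flow to infinity in finite time. Let $K\subsetneq\mathbb R^d$ be the sum of a closed convex set and a ball. We prove that the flow constrained to the exterior of $K$ is global for every everywhere defined maximal monotone operator if and only if $K$ lies within a bounded distance of its recession cone. The same condition characterizes global existence for all finite convex potentials and all Lipschitz translations of $K$. We also treat prox-regular moving sets in a Hilbert space whose unit normals satisfy $-\langle n,x\rangle\le c(1+\|x\|)^\alpha$. For an everywhere defined operator with growth of order $p$, solutions are global if $\alpha p\le1$. For a subdifferential and a Lipschitz motion, $\alpha p\le2$ suffices. Both thresholds are optimal in the plane for every $\alpha\in(0,1]$.

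## KEYWORDS

Sweeping process; maximal monotone operator; prox-regular set; finite-time explosion; hyperbolic convex set

## 1. Introduction

In Moreau's sweeping process [1], a point of a Hilbert space $H$ is pushed in the normal direction by a moving convex set. The theory has been extended to perturbed problems with prox-regular sets [2], and exteriors of convex bodies are among its classical non-convex examples [3]. Adly and Le [4] added a maximal monotone operator $A$ and studied

$$\dot x(t)\in-Ax(t)-N_{C(t)}(x(t))\quad\text{a.e. }t\in[0,T],\qquad x(0)=x_0\in C(0).\tag{1}$$

For prox-regular sets contained in $\operatorname{int}(\operatorname{dom}A)$, they proved local well-posedness. They obtained global solutions in two situations: when the minimal section of $A$ grows linearly on $C(t)$, and when $A=\partial\varphi$ and the sets expand (for a fixed set, see also [5]). Neither condition is needed for a fixed convex set, since $A+N_C$ is then maximal monotone [6].

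Taken separately, each of the two terms in (1) generates a global evolution. This suggests a question: *can their sum produce an explosion, and for which shapes of the constraint?*

A parabola moving at constant velocity can. Let $C(t)$ be the complement of the interior of $\{(y,w):y\ge w^2\}+(0,t)$. For $t\in[0,1)$, put

$$w=\frac1{1-t},\qquad x(t)=(w^2,w+t),\qquad \eta(t)=\Big(-\frac1{2w},1\Big),\qquad \xi=\|\dot x\|^2\eta-\dot x .$$

Then $-\eta(t)\in N_{C(t)}(x(t))$, and $\langle\eta(t),x(t')-x(t)\rangle\le t'-t$ by convexity. Both coordinates of $x(\cdot)$ are increasing and convex, so

$$\langle\xi(t),x(t')-x(t)\rangle\le-\langle\dot x(t),\,x(t')-x(t)-(t'-t)\dot x(t)\rangle\le0.\tag{2}$$

The convex function $\varphi(z)=\max\{0,\sup_t\langle\xi(t),z-x(t)\rangle\}$ is finite, because $\langle\xi,x\rangle/\|\xi\|\to+\infty$. By (2), $\xi(t)\in\partial\varphi(x(t))$. Hence $x(\cdot)$ solves (1) with $A=\partial\varphi$. It explodes at $t=1$ without ever leaving the set of minimizers of $\varphi$.

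Our main result, Theorem 4.6, answers the question for the exterior of any convex set $K\subsetneq\mathbb R^d$ in which a ball rolls freely. If $K$ is *hyperbolic*, that is, within a bounded distance of its recession cone (see [7]), then no everywhere defined maximal monotone operator produces an explosion, even when $K$ is translated. Otherwise, some such operator produces an explosion with $K$ at rest, and some subdifferential does so under a Lipschitz translation of $K$. Thus a branch of a hyperbola is always safe, while a parabola is not.

For general prox-regular sets, Theorems 3.2–3.4 give the sharp growth exponents. In particular, an everywhere defined subdifferential of quadratic growth gives global solutions for every Lipschitz motion, expanding or not. No higher power does.

The closest non-explosion criteria that we know, apart from [4,5], are those of Hino, Matsuura and Yonezawa [8] and of Cao and Saoud [9]. The first concern reflected stochastic equations in a fixed domain, and require either growth bounds or a Lyapunov function that the reaction does not increase. The second allow superlinear dissipative fields on a fixed convex set. Explosion caused by a boundary is known for obliquely reflected diffusions in narrowing domains [10], where the mechanism is different. Our constructions use two known ideas: building a convex potential as a supremum of affine functions [11, Section 24], and running along a self-contracted curve with rapidly decreasing speed [12].

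Section 2 collects preliminary facts. Growth conditions are studied in Section 3, and convex obstacles are classified in Section 4. Section 5 states what remains open.

## 2. Notations and preliminaries

We write $\mathbb B$ for the closed unit ball, $d_H$ for the Hausdorff distance and $N_C$ for the proximal normal cone. A closed set $C$ is *$r$-prox-regular* if $\langle n,y-x\rangle\le\frac{\|n\|}{2r}\|y-x\|^2$ for all $x,y\in C$ and $n\in N_C(x)$. For a closed convex set $K$, we denote by $K_\infty$ its recession cone, by $\sigma_K$ its support function and by $\operatorname{bar}K=\operatorname{dom}\sigma_K$ its barrier cone.

**Proposition 2.1 [6, Theorems 3.1 and 3.2]:** *Let $f$ be proper, lower semi-continuous (lsc) and convex, and let $y_0\in\operatorname{dom}\partial f$. The solution of $\dot y\in-\partial f(y)$, $y(0)=y_0$, exists for all $t\ge0$ and stays in $\operatorname{dom}\partial f$. The norm of the minimal section $\partial^0f(y(t))$ is non-increasing. It is at most $\|\partial^0f(y')\|+\|y_0-y'\|/t$ for every $y'\in\operatorname{dom}\partial f$.*

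In $\mathbb R^d$, the domain of a maximal monotone operator contains the interior of its convex hull [13, Theorem 12.41]. This gives an extension criterion.

**Lemma 2.2:** *Let $\mathcal G\subset\mathbb R^d\times\mathbb R^d$ be non-empty and monotone, with $\sup_{(x,a)\in\mathcal G}\langle a,z-x\rangle<+\infty$ for every $z$. Then $\mathcal G$ has a maximal monotone extension with domain $\mathbb R^d$.*

**Proof:** Consider the points $z\in\mathbb Z^d$ one after another. If $z$ is outside the closed convex hull of the current domain, choose $q$ with $\langle q,z-x\rangle\ge1$ on that domain, and add the pair $(z,\lambda q)$. For large $\lambda$, both hypotheses are preserved. The domain of the resulting set has convex hull $\mathbb R^d$, so any maximal monotone extension is everywhere defined. $\square$

**Definition 1:** An *obstacle* is a set $K=K_0+r\mathbb B$, where $r>0$ and $K_0\subsetneq\mathbb R^d$ is non-empty, closed and convex. It is *hyperbolic* if $K\subset K_\infty+\rho\mathbb B$ for some $\rho\ge0$.

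At each point of $\Sigma:=\partial K$, an obstacle has a unique outer unit normal $\nu(x)=(x-\operatorname{proj}(K_0,x))/r$, and $\nu$ is Lipschitz. The set $C=\mathbb R^d\setminus\operatorname{int}K$ is $r$-prox-regular, with $N_C(x)=-\mathbb R_+\nu(x)$ on $\Sigma$. Since $x'-r\nu(x')+r\nu(x)\in K$, we have

$$\langle\nu(x),x-x'\rangle\ge\tfrac r2\|\nu(x)-\nu(x')\|^2\qquad(x,x'\in\Sigma).\tag{3}$$

Set $h(x):=\langle\nu(x),x\rangle=\sigma_K(\nu(x))$.

**Lemma 2.3:** *An obstacle is hyperbolic if and only if $h$ is bounded above on $\Sigma$.*

**Proof:** The support function of $K_\infty+\rho\mathbb B$ equals $\rho\|\cdot\|$ on $(K_\infty)^\circ=\overline{\operatorname{bar}K}$ and $+\infty$ elsewhere. So $K\subset K_\infty+\rho\mathbb B$ implies $h\le\rho$. Conversely, every unit vector in the relative interior of $\operatorname{bar}K$ is a value of $\nu$. If $h\le\rho$, lower semi-continuity gives $\sigma_K\le\rho\|\cdot\|$ on $\overline{\operatorname{bar}K}$. $\square$

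## 3. Global existence and sharp growth conditions

**Assumption 1:** The sets $C(t)\subset H$, $t\in[0,T]$, are non-empty, closed and $r$-prox-regular.

**Assumption 2:** There is a non-decreasing absolutely continuous function $v$ with $d_H(C(t),C(s))\le v(t)-v(s)$ for $s\le t$.

**Assumption 3:** The operator $A$ is maximal monotone, everywhere defined and bounded on bounded sets. (The last property is automatic in finite dimension.)

Under these assumptions, (1) has a unique local solution from every initial point [4, Theorem 3.3 and Proposition 3.5], hence a unique maximal solution. We call it *global* if it is defined on $[0,T]$. We say that it *explodes* if $\|x(t)\|\to+\infty$ in finite time. In statements about explosion, $T$ is taken large enough.

Write $\dot x=-a-n$ with $a\in Ax$ and $n\in N_{C(t)}(x)$. The following estimate is standard (compare [2] and [4, Lemma 3.1]).

**Lemma 3.1:** *Under Assumptions 1–3, for almost every $t$,*

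$$|\langle n,\dot x\rangle|\le\dot v\|n\|,\qquad\|n\|\le\|a\|+\dot v.\tag{4}$$

*Every bounded maximal solution is global.*

**Proof:** Let $x$ and $v$ be differentiable at $t$. For $\varepsilon$ of either sign, Assumptions 1 and 2 give
$$\langle n,x(t+\varepsilon)-x(t)\rangle\le\|n\|\,|v(t+\varepsilon)-v(t)|+O(\varepsilon^2).$$
This yields the first inequality. The second follows from $\|n\|^2=-\langle n,a\rangle-\langle n,\dot x\rangle$. If $x$ is bounded, then $\dot x$ is integrable by (4). So $x$ has a limit at the end of its interval of existence, from which it can be continued. $\square$

For $s\ge0$, define

$$\begin{aligned}G(s)&:=1+\sup\{\|a\|:\ a\in Ax,\ \|x\|\le s\},\\ \omega(s)&:=\sup\{-\langle n,x\rangle:\ t\in[0,T],\ x\in C(t)\cap s\mathbb B,\ n\in N_{C(t)}(x)\cap\mathbb B\},\end{aligned}$$

with $\sup\emptyset=0$. One always has $0\le\omega(s)\le s$. The function $\omega$ is bounded if the sets are convex, or star-shaped with respect to a fixed point. The next two theorems show that, for a solution at distance $s$, what matters is the size of $A$ at distance about $\omega(s)$.

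**Theorem 3.2:** *Let Assumptions 1–3 hold. If $\int_0^\infty ds/G(\omega(s))=+\infty$, then every maximal solution is global. In particular, no growth condition is needed when $\omega$ is bounded.*

**Proof:** Put $\rho=\omega(\|x\|)$. Choose $y\in\rho\mathbb B$ with $\langle a,y\rangle=\rho\|a\|$, and $b\in Ay$. By monotonicity,
$$\langle a,x\rangle\ge\langle a,y\rangle+\langle b,x-y\rangle\ge\rho\|a\|-2G(\rho)\|x\|.$$
By (4), $-\langle n,x\rangle\le\rho(\|a\|+\dot v)$. The terms $\rho\|a\|$ cancel in $\langle\dot x,x\rangle$, and we get $\frac d{dt}\|x\|\le2G(\omega(\|x\|))+\dot v$. Therefore
$$\int_{\|x_0\|}^{\|x(t)\|}\frac{ds}{G(\omega(s))}\le2T+v(T)-v(0),$$
so $x$ is bounded. $\square$

**Theorem 3.3:** *Let Assumptions 1–3 hold, with $v$ Lipschitz and $A=\partial\varphi$ for a continuous convex function $\varphi$. If $G(2+2\omega(s))=O(s^2)$ as $s\to\infty$, then every maximal solution is global.*

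**Proof:** Let $\dot v\le\kappa$ and $\rho=1+\omega(\|x\|)$. Choose $y\in2\rho\mathbb B$ with $\langle a,y\rangle=2\rho\|a\|$. By convexity and (4),
$$2\rho\|a\|\le\varphi(y)-\varphi(x)+\langle a,x\rangle\le2\rho G(2\rho)+G(0)\|x\|+\|x\|\|\dot x\|+\rho(\|a\|+\kappa).$$
Since $\rho\ge1$, this gives $\|a\|\le c_1(1+\|x\|^2)+\|x\|\|\dot x\|$. By the chain rule and (4),
$$\frac d{dt}\varphi(x)=\langle a,\dot x\rangle\le-\|\dot x\|^2+\kappa(\|a\|+\kappa)\le-\tfrac12\|\dot x\|^2+c_2(1+\|x\|^2).$$
As $\varphi$ has an affine minorant, $E:=\varphi(x)+\|x\|^2+c_3\ge\frac12(1+\|x\|^2)$ for a suitable $c_3$. Then $\dot E\le c_4E$, so $x$ is bounded. $\square$

**Theorem 3.4:** *Let $0<\alpha\le1$ and $p>0$. Consider data satisfying Assumptions 1–3 with $\omega(s)=O(s^\alpha)$ and $G(s)=O(s^p)$.*

(i) *If $\alpha p\le1$, all maximal solutions are global. If $\alpha p>1$, there are such data in $\mathbb R^2$, with $C(t)$ the exterior of a fixed obstacle, for which a solution explodes.*

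(ii) *If $\alpha p\le2$, $A$ is a subdifferential and $v$ is Lipschitz, all maximal solutions are global. If $\alpha p>2$, there are such data in $\mathbb R^2$, with $A$ a subdifferential and $C(t)$ the exterior of an obstacle moving at constant velocity, for which a solution explodes.*

**Proof:** The positive statements follow from Theorems 3.2 and 3.3.

For $m>1$, let $K=\{(y,w):y\ge k(w)\}$, where $k(w)=|w|^m$ for $|w|\ge1$ and $k(w)=1+\frac m2(w^2-1)$ otherwise. The boundary is $C^{1,1}$, with curvature at most some $1/r$. If the normals at $x$ and $x'$ make an angle $\phi$, integration along the boundary gives $\langle\nu(x),x-x'\rangle\ge r(1-\cos\phi)$. Thus $x'-r\nu(x')+r\mathbb B\subset K$, and $K$ is an obstacle.

For $w\ge1$, the vector $\eta=(-w^{1-m}/m,1)$ is an outer normal at $(w^m,w)$, so $h\le w$ there. Hence $\omega(s)=O(s^{1/m})$ for the exterior of $K$, also under bounded translations.

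(i) Choose $1/\alpha<m<p$ and put $c=pm/(p+m-1)\in(1,m)$. Fix $w_0$ with $w_0^{m-1}\ge2$, and consider three families of pairs $(x,a)$:

$$\begin{aligned}&\text{I:}&&x=(w^m,w),&&a=(-w^p,\ cw^{m+p-1}),&&w\ge w_0;\\&\text{II:}&&x=(0,u),&&a=Mu^p(-1,1),&&u\ge0;\\&\text{III:}&&x=(-u,-u),&&a=0,&&u\ge0.\end{aligned}$$

Their union is monotone for large $M$. Within I, this is Chebyshev's integral inequality for $t^{p-1}$ and $t^{m-1}$:
$$(w^p-u^p)(w^m-u^m)\le c(w-u)(w^{m+p-1}-u^{m+p-1}).$$
Within II and within III it is clear. Between III and the other families, it follows from $\langle a,x\rangle\ge0$ and $\langle a,(1,1)\rangle\ge0$. Between I and II, the monotonicity product is at least
$$w^m\big[(c-1)w^p-cw^{p-1}u+\tfrac M2u^p\big],$$
which is non-negative for large $M$ by Young's inequality.

Let $A$ be a maximal monotone extension. For large $R$, the triangle with vertices $(R,R^{1/m})$, $(0,R)$, $(-R,-R)$ contains $2c_0R\,\mathbb B$, with $c_0>0$ fixed. So $\operatorname{dom}A=\mathbb R^2$. The prescribed values $a_i$ at the vertices $x_i$ are $O(R^p)$, since $m+p-1\le mp$. If $\|x\|\le c_0R$ and $a\in Ax$, some vertex satisfies
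$$c_0R\|a\|\le\langle a,x_i-x\rangle\le\langle a_i,x_i-x\rangle=O(R^{p+1}).$$
Thus $G(s)=O(s^p)$.

On family I we have $\langle a,\nu\rangle>0$. The motion along $\Sigma$ whose velocity is the tangential part of $-a$ therefore solves (1). It satisfies
$$\dot w=\frac{(m-c)w^{m+p-1}}{1+m^2w^{2m-2}},$$
and explodes because $p-m+1>1$.

(ii) Choose $1/\alpha<m<p/2$ and put $\beta=p/2-m$. Let $w=(1-t)^{-1/\beta}$, $x(t)=(w^m,w+t)$ and $\xi=\|\dot x\|^2\eta-\dot x$. Inequality (2) holds as before. As $t\to1$,
$$\|\xi\|=O(w^{2m+2\beta})=O(w^p),\qquad\langle\xi,x\rangle/\|\xi\|\sim(1-1/m)w.$$
Define $\varphi$ as in the introduction. On $R\mathbb B$, only the affine functions with $w=O(R)$ can be positive. So $\varphi$ is finite and $O(R^p)$-Lipschitz there. The curve $x(\cdot)$ is an exploding solution for $\partial\varphi$ and the obstacle $K+(0,t)$. $\square$

**Remark 1:** For the parabola, the arguments above with $m=2$ show that the critical exponent is $p=2$ for monotone operators, and $p=4$ for subdifferentials under translation. Note that $G$ measures $A$ on the whole space, whereas the linear bound in [4, Theorem 3.2] is required only on $C(t)$.

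## 4. Convex obstacles without explosion

In this section $K$ is an obstacle and $C=\mathbb R^d\setminus\operatorname{int}K$. We first construct explosions. There are two cases, according to whether $\operatorname{bar}K$ is closed.

Given $\theta\in\overline{\nu(\Sigma)}$, choose orthonormal coordinates in $\mathbb R^{d-1}\times\mathbb R$ with $\theta=(0,-1)$. Put
$$f(y)=\inf\{\lambda:(y,\lambda)\in K\},\qquad X(y)=(y,f(y)).$$
Some normal makes an acute angle with $\theta$, so $f$ has an affine minorant and is proper, lsc and convex. A vector $p$ belongs to $\partial f(y)$ exactly when $(p,-1)$ is normal to $K$ at $X(y)$. Hence $\partial f$ is at most single-valued, and its domain is the open convex set $\Omega=\operatorname{int}(\operatorname{dom}f)$ [11, Theorem 26.1]. Since $\nu$ is Lipschitz, $\nabla f$ is locally Lipschitz on $\Omega$.

At $x=X(y)$, put $\eta(x)=(\nabla f(y),-1)$. Then

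$$F(y):=f^*(\nabla f(y))=\langle\eta(x),x\rangle=\|\eta(x)\|\,h(x),\tag{5}$$

$$\langle\eta(x),z-(x+\zeta\theta)\rangle\le\zeta'-\zeta\qquad\text{for all }z\in K+\zeta'\theta.\tag{6}$$

Along a curve $\gamma$ in $\Sigma$, the symbol $\Delta$ denotes the increment from $s'$ to $s>s'$. Let $b(s)$ be a vector field and $a(s)=b(s)+L(s)\nu(\gamma(s))$ with $L\ge0$. By (3),

$$\langle\Delta a,\Delta\gamma\rangle\ge\langle\Delta b,\Delta\gamma\rangle+\tfrac r2(L(s)+L(s'))\|\Delta\nu\|^2.\tag{7}$$

Moreover,

$$\langle a,z-\gamma\rangle\le L\,(2\|z\|+1-h(\gamma))\qquad\text{whenever }L\ge\|b\|(1+\|\gamma\|).\tag{8}$$

The force $-L\nu$ is absorbed by the obstacle. It improves monotonicity without changing the motion.

**Lemma 4.1:** *Suppose that $\operatorname{bar}K$ is not closed. Then some everywhere defined maximal monotone operator has an exploding solution with $C(t)\equiv C$. Moreover, for some unit vector $\theta$, the subdifferential of some finite convex function has an exploding solution with $C(t)=C+t\theta$.*

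**Proof:** Take a unit vector $\theta\in\overline{\operatorname{bar}K}\setminus\operatorname{bar}K$. As in Lemma 2.3, it is a limit of normals. Thus $\inf\|\nabla f\|=0$ and $f^*(0)=+\infty$.

Let $y'(s)=-\nabla f(y(s))$ and $\gamma=X\circ y$. By Proposition 2.1, the positive function $m(s)=\|\nabla f(y(s))\|$ is non-increasing and tends to $0$. By (5) and the lower semi-continuity of $f^*$, $h(\gamma(s))\to+\infty$. In particular, $\|\gamma(s)\|\to+\infty$. Also
$$\gamma'=(1+m^2)\theta-\eta,$$
and $\lambda(s):=\langle\theta,\gamma(s)\rangle$ is increasing.

*Fixed obstacle.* The sets $\{m\ge\varepsilon\}$ are compact. So there is a locally Lipschitz function $\psi:(0,m(0)]\to[1,\infty)$ such that
$$g(s):=\psi(m(s))e^{-\lambda(s)}\ge(1+m(0)^2)(1+s)^2.$$
Since $m$ is a Lipschitz function of $\nu$ along $\gamma$, there is a locally bounded function $\Lambda$ with
$$\Delta g\le\Lambda(s)\|\Delta\nu\|-e^{-\lambda(s)}\Delta\lambda\qquad(s'<s).$$
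For $b=-g\theta$, we obtain
$$\langle\Delta b,\Delta\gamma\rangle=-\Delta g\,\Delta\lambda\ge-\tfrac14\Lambda(s)^2e^{\lambda(s)}\|\Delta\nu\|^2.$$
Take $L=\Lambda^2e^\lambda/(2r)+g(1+\|\gamma\|)$. By (7), (8) and Lemma 2.2, the pairs $(\gamma(s),a(s))$ lie in the graph of an everywhere defined maximal monotone operator.

The solution of $\dot s=g/(1+m^2)$ explodes. The curve $x=\gamma(s(\cdot))$ satisfies $\dot x=-a+(L-g/\|\eta\|)\nu$, so it solves (1).

*Moving obstacle.* For $t\in[0,1)$, put $x(t)=\gamma(t/(1-t))+t\theta$, and let $\eta(t)$ be the corresponding normal. Define
$$V(t)=\|\dot x(0)\|+\int_0^t\|\ddot x\|,\qquad\Phi(t)=\int_0^t(V^2-\|\dot x\|^2),$$
$$\ell_t(z)=\Phi(t)+\langle V(t)^2\eta(t)-\dot x(t),z-x(t)\rangle.$$
By (6),
$$\Phi(t')-\ell_t(x(t'))\ge\int_t^{t'}\big[V(\tau)^2-V(t)^2-\langle\dot x(\tau)-\dot x(t),\dot x(\tau)\rangle\big]\,d\tau\ge0.$$
Indeed, the scalar product is at most $|V(\tau)^2-V(t)^2|$ in absolute value, so the integrand has the sign of $\tau-t$.

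We have $V(0)>0$, $\Phi\le V^2$, $\|\dot x\|\le V$ and $\|x\|\le\|x(0)\|+V$. Together with (5), these give $\ell_t(z)/V(t)^2\to-\infty$ as $t\to1$, for each $z$. Hence $\varphi=\sup_t\ell_t$ is finite, and $V^2\eta-\dot x\in\partial\varphi(x)$. So $x(\cdot)$ is an exploding solution. $\square$

When $\operatorname{bar}K$ is closed, we use a trajectory that alternates between outward and inward motions. An *edge* is the image under $X$ of a segment of $\Omega$.

**Lemma 4.2:** *Suppose that $\operatorname{bar}K$ is closed and $K$ is not hyperbolic. For a suitable $\theta$, there are a unit vector $\mathbf e$, a cone $P=\{z:\langle z,\mathbf e\rangle\ge\|z\|\cos\frac\pi{12}\}$, positive numbers $\rho_k\uparrow+\infty$ and points $x_k,x_k^*\in X(\Omega)$ with the following properties.*

(a) *A $C^{1,1}$ arc $U_k\subset X(\Omega)$ joins $x_k$ to $x_k^*$. Its unit tangents lie in $P$, and $\rho_k<h<\rho_{k+1}$ on it.*

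(b) *The edge $D_k$ from $x_k^*$ to $x_{k+1}$ has its unit tangents in $-P$. Its points lie in $P$ and have norm greater than $\rho_{k+1}$.*

(c) *The open ball $B_k$ with centre $0$ and radius $\rho_{k+1}/2$ contains $x_k$ and all $U_j,D_j$ with $j<k$.*

*In particular,*

$$\langle\tau,x-z\rangle\ge\rho_{k+1}/4\qquad(\tau\in P,\ \|\tau\|=1,\ x\in D_k,\ z\in B_k).\tag{9}$$

**Proof:** By Lemma 2.3, there is a sequence in $\Sigma$ along which $h\to+\infty$ and $\nu$ converges to some $\theta$. Write its terms as $X(y_j)$. Then $p_j=\nabla f(y_j)\to0$ and $F(y_j)\to+\infty$. Since $f$ has an affine minorant, $\|y_j\|\to\infty$, and we may assume that $u_j=y_j/\|y_j\|\to u$. The inequalities
$$\langle\nabla f(y),y_j-y\rangle\le f(y_j)-f(y)\le\langle p_j,y_j-y\rangle$$
show that $\langle\nabla f,u\rangle\le0$ on $\Omega$. Applied with $y=y_i$ for large $i$, they also give $f(y_j)/\|y_j\|\to0$. So the direction of $X(y_j)$ tends to $\mathbf e=(u,0)$.

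Choose positive $\varepsilon_j\to0$ with $\|p_j\|=o(\varepsilon_j)$, and put $q_j=p_j+\varepsilon_ju_j$. Consider
$$\dot y=q_j-\nabla f(y),\qquad y(0)=y_j.$$
By Proposition 2.1, $\|\dot y\|\le\varepsilon_j$, while $\langle\dot y,u\rangle\ge\langle q_j,u\rangle=(1+o(1))\varepsilon_j$. So for large $j$ this curve goes to infinity. Along it, $\dot y/\|\dot y\|=u+o(1)$ and $\nabla f(y)=o(1)$ as $j\to\infty$, uniformly in $t$. Furthermore,
$$F(y)\ge\langle\nabla f(y),y_j\rangle-f(y_j)=F(y_j)+\langle\varepsilon_ju_j-\dot y,y_j\rangle\ge F(y_j).$$

We claim that $F$ is bounded above on each of these curves. The set $\operatorname{dom}f^*$ is a slice of $\operatorname{bar}K$, so it is closed. Let $\bar p$ be the projection of $q_j$ onto it, and put
$$w=q_j-\bar p,\qquad\tilde f=f-\langle\bar p,\cdot\rangle,\qquad\pi(t)=\nabla\tilde f(y(t)).$$
Then $\tilde f$ is bounded below, $\langle\pi,w\rangle\le0$ and $\dot y=w-\pi$. Hence
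$$\|\pi\|^2\le\|\dot y\|^2-\|w\|^2\le-2\tfrac d{dt}\tilde f(y).$$
The middle term is non-increasing and integrable, so $\|\pi(t)\|=O(t^{-1/2})$. The claim follows from
$$F(y)=\langle\pi,y\rangle-\tilde f(y)\le\|\pi(t)\|\Big(\|y_j\|+\int_0^t\|\pi\|\Big)-\inf\tilde f.$$

Lift these curves by $X$ and discard finitely many of them. Choose a first curve, with initial point $x_1$, and $\rho_1>0$ below the infimum of $h$ on it. Given the $k$-th curve, choose $\rho_{k+1}\ge\rho_k+1$ above the supremum of $h$ on it and large enough for (c). Then choose the next curve, with initial point $x_{k+1}$, so that $h>\rho_{k+1}$ on it. Finally, take $x_k^*$ far out on the $k$-th curve.

The segment of $\Omega$ that defines $D_k$ then has direction close to $-u$. The slope of $f$ along it is monotone and is small at both ends. So the tangents of $D_k$ lie in $-P$, and $D_k\subset x_{k+1}+P$. Since $x_{k+1}\in P$ and $\|x_{k+1}\|\ge h(x_{k+1})$, property (b) follows. Inequality (9) holds because $\cos\frac\pi6>\frac34$. $\square$

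Flat parts of $\Sigma$ require care, because (7) gives no gain when $\Delta\nu=0$. A *face* is a level set of $\nu$. Faces are closed and convex, and $h$ is constant on each of them. For compact $S\subset\Sigma$, the union $\widehat S$ of the faces meeting $S$ is closed.

A *polygon* is a finite concatenation of edges, parametrized by arc length. A pair $s'<s$ on a polygon $\gamma$ is *bad* if $\gamma(s')$ and $\gamma(s)$ lie in one face and $\langle\tau,\gamma(s)-\gamma(s')\rangle\le0$ for some one-sided unit tangent $\tau$ at $s'$.

**Lemma 4.3:** *In the setting of Lemma 4.2, there is a curve $\gamma:[0,\infty)\to X(\Omega)$ that is a polygon on bounded intervals and has all turning angles less than $\pi/2$. Its domain splits into consecutive intervals $W_1,Z_2,J_2,W_2,Z_3,J_3,\dots$, closed on the left and open on the right, with the following properties, where $J_1=\emptyset$ and $k\ge2$ in (P2)–(P4).*

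(P1) *The interval $J_k\cup W_k$ is mapped into one edge $E_k^0\subset D_k$ of $\gamma$, oriented like $D_k$. For $k\ge2$, the normals at the two ends of $J_k$ differ.*

(P2) *On the closure of $Z_k\cup J_k$ one has $\rho_k<h<\rho_{k+1}$. Before $Z_k$, the curve lies in $B_k$.*

(P3) *The closure of $W_{k-1}\cup Z_k\cup J_k$ contains no bad pair.*

(P4) *If $s\in J_k\cup W_k$, $s'\le s$ and $\nu(\gamma(s'))=\nu(\gamma(s))$, then either $\gamma(s')\in B_k$, or both parameters are interior to the edge $E_k^0$.*

**Proof:** *Step 1: removing loops.* Call a polygon *reduced* if $\|\gamma(s)-\gamma(s')\|=|s-s'|$ whenever the two points lie in one face. An edge is reduced.

Every polygon $\Pi$ can be replaced by a reduced one with the same ends, contained in $\widehat\Pi$ and in the convex hull of $\Pi$. To see this by induction, let $E$ be the last edge and $\Pi'$ a reduction of the preceding part. Let $z'$ be the last point of $E$ in $\widehat{\Pi'}$, and $z$ the first point of $\Pi'$ in the face of $z'$. Follow $\Pi'$ up to $z$, then $[z,z']$, then the rest of $E$.

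Replace each $U_k$ by an inscribed polygon so fine that the bounds on $h$ and property (c) persist. The closed sets $S_k=\widehat{U_k}$ are pairwise disjoint. Choose a sub-edge $E_k$ of $D_k$, with the same orientation, that runs from $S_k$ to $S_{k+1}$ and meets these sets only at its ends. For $k\ge2$, join the end of $E_{k-1}$ to the start of $E_k$ by a reduced polygon $\Pi_k\subset S_k\cap B_{k+1}$.

The polygons $E_{k-1}\Pi_k$ and $\Pi_kE_k$ are reduced, hence injective. So $\Gamma_k=E_{k-1}\Pi_kE_k$ has no turning angle equal to $\pi$. Each face contained in $S_k$ meets $\Gamma_k$ in at most one straight subarc. Consequently, a bad pair of $\Gamma_k$ either starts at an interior vertex, or joins $E_{k-1}$ to $E_k$ in a face outside $S_k$.

*Step 2: cutting the vertices.* We treat the interior vertices of $\Gamma_k$ in order. At a vertex $c$ with tangents $\tau^-$ and $\tau^+$, replace the subarc of length $2\varepsilon$ centred at $c$ by the edge joining its ends. As $\varepsilon\to0$, the tangents of the new edge converge uniformly to
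$$\tau^0=\frac{\tau^-+\tau^+}{\|\tau^-+\tau^+\|}.$$
Since $\langle\tau^0,\tau^\pm\rangle>0$, the two new turning angles are less than $\pi/2$ for small $\varepsilon$.

We claim that a small cut creates no new bad pair. By induction, no bad pair ends at $c$, since the earlier vertices of $\Gamma_k$ have been removed. Suppose that new bad pairs $(z',z)$, with offending tangent $\tau$, exist along a sequence $\varepsilon\to0$. Either $\tau$ is a tangent of the new edge, or $z$ lies on that edge. Pass to a subsequence along which both positions on the polygon converge. There are three possibilities.

- The point $z'$ tends to a position before $c$. The limit is a bad pair ending at $c$, which is excluded.
- The point $z$ tends to a position after $c$. Its limit lies in the face of $c$, so it equals $c+\lambda\tau^+$ with $\lambda>0$. As $\tau\to\tau^0$, this contradicts $\langle\tau^0,\tau^+\rangle>0$.
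- Both tend to $c$. The tangents from $z'$ to $z$, including $\tau$, are then all close to $\{\tau^-,\tau^0\}$ or all close to $\{\tau^0,\tau^+\}$. Hence $\langle\tau,z-z'\rangle>0$, a contradiction.

This proves the claim.

*Step 3: sizes of the cuts.* Take all cuts in $\Gamma_k$ so small that the new edges lie in $B_{k+1}\cap\{\rho_k<h<\rho_{k+1}\}$. Require also that the first new edge lie in $B_k$ and begin after the arc $J_{k-1}$ chosen at the previous stage.

After the first cut, the retained part $E'_{k-1}$ of $E_{k-1}$ is compact and misses $S_k$. So a short initial arc of $E_k$ misses $\widehat{E'_{k-1}}$ and satisfies $\rho_k<h<\rho_{k+1}$. In its interior, choose a compact subarc $J_k$ with different normals at its ends. This is possible because the normal at the start of $E_k$ differs from all later normals on $E_k$.

Let $E_k^+$ be the part of $E_k$ from the start of $J_k$ onwards. The closed set $\widehat{E_k^+}$ misses $S_k$. Make the remaining cuts so small that the removed arcs and the new edges miss it too.

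Let $\gamma$ be the curve $E_1\Pi_2E_2\Pi_3\cdots$ after all cuts, and identify arcs with their parameter intervals. Let $E_k^0$ be the retained part of $E_k$, let $W_k$ be its part after $J_k$, and let $Z_k$ be the interval between $W_{k-1}$ and $J_k$. Then (P1), (P2) and (P4) hold by construction. By Steps 1 and 2, a bad pair in the range of (P3) would join $E'_{k-1}$ to the short initial arc of $E_k$. These have no common face, which proves (P3). $\square$

**Lemma 4.4:** *In the setting of Lemma 4.2, some everywhere defined maximal monotone operator has an exploding solution with $C(t)\equiv C$.*

**Proof:** Let $\gamma$ be given by Lemma 4.3, with right derivative $\gamma'$. We look for a speed $g>0$, and put $b=-g\gamma'$ and

$$Q(s',s):=\langle\Delta b,\Delta\gamma\rangle=g(s')\langle\gamma'(s'),\Delta\gamma\rangle-g(s)\langle\gamma'(s),\Delta\gamma\rangle.\tag{10}$$

*Choice of the speed.* Let $\mathcal P_k$ consist of all pairs $s'<s$ on $E_k^0$ and, for $k\ge2$, of those pairs in the closure of $W_{k-1}\cup Z_k\cup J_k$ that are sufficiently close to a pair in that interval with equal normals. Diagonal pairs count as having equal normals. By (b), (P3), the bound on the turning angles and compactness, there is $c_k>0$ with
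$$\langle\gamma'(s'),\Delta\gamma\rangle\ge c_k\Delta s\qquad\text{on }\mathcal P_k.$$

Put $V(s)=s+\operatorname{Var}(\gamma';[0,s])$ and $g_0=e^{-\lambda V}$. Here $\lambda$ is a non-decreasing step function with $\lambda\ge1/c_1$ everywhere and $\lambda\ge1/c_k$ from the start of $W_{k-1}$ onwards. On $\mathcal P_k$ we have $g_0(s')\ge g_0(s)(1+\Delta V/c_k)$ and $\|\Delta\gamma'\|\le\Delta V-\Delta s$. So the expression (10) for $g_0$ is at least $g_0(s)(\Delta s)^2$.

Set $g=\psi g_0$, where $\psi$ is defined from constants $1\le M_1\le M_2\le\cdots$ as follows. On $W_k\cup Z_{k+1}$, let $\psi=M_k$. On $J_k$, let $\psi$ pass from $M_{k-1}$ to $M_k$ as an affine function of the slope of $f$ along that edge. This slope is non-decreasing, and its end values differ by (P1) and (3). Thus $\psi$ is non-decreasing, and on $E_k^0$ it is a Lipschitz function of $\nu$. Since $g_0\le1\le\psi$,

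$$Q\ge g_0(s)\big((\Delta s)^2-\Delta\psi\,\Delta s\big)\ge-\tfrac14(\Delta\psi)^2\qquad\text{on }\mathcal P_k.\tag{11}$$

Choose the $M_k$ successively, so large that $\int ds/g\le2^{-k}$ over $W_k\cup Z_{k+1}\cup J_{k+1}$, and that

$$Q(s',s)\ge0\qquad\text{if }s\in W_k,\ s'<s,\ \gamma(s')\in B_k.\tag{12}$$

This is possible. In (12), $s'$ precedes $J_k$, so $g(s')\le M_{k-1}$, while the second term of (10) contributes at least $M_kg_0(s)\rho_{k+1}/4$ by (9).

*A local estimate.* We claim that every pair $s_0'\le s_0$ has a neighbourhood on which $Q\ge-\Lambda\|\Delta\nu\|^2$ for some $\Lambda$. This is clear if the two normals differ, so suppose that they agree. If $s_0$ lies in the closure of $Z_k\cup J_k$, then (P2) shows that $s_0'$ comes after the start of $W_{k-1}$, or that $k=2$. By (P4), the following cases are exhaustive.

- $s_0\in W_1$ or $s_0\in Z_k$. Then (11) applies nearby, with $\Delta\psi=0$.
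- Both parameters are interior to $E_k^0$. Then (11) applies nearby, with $\Delta\psi=O(\|\Delta\nu\|)$.
- $s_0\in\overline{J_k}$ and $\gamma(s_0')\in B_k$. Both contributions to (10) are positive nearby, by (P3) and (9).
- $s_0$ is interior to $W_k$ and $\gamma(s_0')\in B_k$. Then (12) applies nearby.

This proves the claim. By compactness, $Q\ge-\Lambda_k\|\Delta\nu\|^2$ for all $s'<s\le\sup W_k$.

*The operator.* Put $L=0$ on each $W_k$. On $Z_k\cup J_k$, let $L$ be a constant larger than $2\Lambda_k/r$ and than $g(1+\|\gamma\|)$.

The field $a=b+L\nu$ is monotone along $\gamma$. Indeed, let $s'<s$ with $s\in Z_k\cup J_k\cup W_k$. If either parameter lies in $Z_k\cup J_k$, use (7). Otherwise $s\in W_k$, and $s'$ lies in $W_k$ or before $Z_k$. Then $Q\ge0$ by (11) or (12), and (7) applies again.

For fixed $z$, (8) and (9) give $\langle a(s),z-\gamma(s)\rangle\le0$ for large $s$. Lemma 2.2 provides an everywhere defined maximal monotone extension. With the time $t=\int_0^sd\sigma/g(\sigma)$, the curve $x=\gamma(s)$ satisfies $\dot x=-a+L\nu$, so it solves (1). The total time is finite, and $\|\gamma(s)\|\to\infty$ by (b) and (P2). $\square$

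**Lemma 4.5:** *In the setting of Lemma 4.2, there are a finite convex function $\varphi$ and a $1$-Lipschitz real function $\zeta$ such that (1), with $A=\partial\varphi$ and $C(t)=C+\zeta(t)\theta$, has an exploding solution.*

**Proof:** We construct Lipschitz convex functions $\varphi_1\le\varphi_2\le\cdots$ together with the solution. At stage $k$, we have a solution for $\partial\varphi_k$ that ends at $x_k$ with $\zeta=0$. Its orbit lies in the union of two compact sets $O_k,O_k'\subset B_k$ such that:

- $O_k\subset K\cap(x_k+P)$, and $\varphi_k\ge\varphi_k(x_k)$ on $O_k$;
- $O_k'\supset\frac12\rho_k\mathbb B$, and $\langle\nu(x),x-z\rangle>0$ for all $x\in U_k$ and $z\in O_k'$.

Start with $\varphi_1=0$, $O_1=\{x_1\}$ and $O_1'=\frac12\rho_1\mathbb B$. In the inductive step, we may subtract a constant and assume that $\varphi_k(x_k)=0$. We choose constants $\lambda,M,\varepsilon,R$, in this order.

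*Step 1: the inward motion.* Parametrize $D_k$ by arc length as $\delta:[0,l]\to\Sigma$. Choose $\lambda\ge8/\rho_{k+1}$ such that $\langle\delta'(s),\delta'(s')\rangle\ge e^{-\lambda|s-s'|}$ for all $s,s'$. This is possible because $\delta'$ is Lipschitz with values in $-P$. Put
$$g(s)=Me^{-\lambda s},\qquad\Phi_*=\max\{0,\max_{D_k}\varphi_k\},\qquad\Phi(s)=\Phi_*+\int_s^lg,$$
$$\ell_s(z)=\Phi(s)-g(s)\langle\delta'(s),z-\delta(s)\rangle.$$
The choice of $\lambda$ gives $\ell_s(\delta(s'))\le\Phi(s')$ for all $s,s'$. By (9), $\ell_s\le\Phi_*-g(s)\rho_{k+1}/8$ on $B_k$. Take $M\ge\max\{3,8\Phi_*/\rho_{k+1}\}$ so large that $\int_0^lds/g\le2^{-k}$, that all $\ell_s\le\varphi_k$ on $B_k$, and that

$$\Phi_*+\rho_{k+2}-\tfrac38M\rho_{k+1}\le0.\tag{13}$$

*Step 2: one oscillation of the obstacle.* Parametrize $U_k$ with constant speed as $U:[0,1]\to\Sigma$. For small $\varepsilon\le2^{-k}$ and $\zeta\in[0,\varepsilon]$, put
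$$\beta_1(\zeta)=U(\zeta/\varepsilon)+\zeta\theta,\qquad\beta_2(\zeta)=\delta(2M(\varepsilon-\zeta))+\zeta\theta.$$
The point follows $\beta_1$ while $\zeta$ increases from $0$ to $\varepsilon$ at unit speed, and $\beta_2$ while $\zeta$ returns to $0$ at unit speed. Its velocities are $w_1=\beta_1'$ and $w_2=-\beta_2'=2M\delta'-\theta$. It then follows $\delta$ from $s_\varepsilon=2M\varepsilon$ to $l$ with speed $g$, the obstacle being at rest.

Define $\mu$ by $\Phi(s_\varepsilon)=\mu\langle\mathbf e,\delta(s_\varepsilon)-x_k\rangle$. By (9) and the choices of $\lambda$ and $M$, we have $0\le\mu\le M$. Prescribe on the two branches the values
$$\Phi_i(\zeta)=\mu\langle\mathbf e,\beta_i(\zeta)-x_k\rangle+R(\zeta+\zeta^2).$$
With $\eta_i(\zeta)=\eta(\beta_i(\zeta)-\zeta\theta)$, put
$$L_i=R(1+2\zeta)+\langle\mu\mathbf e+w_i,\beta_i'\rangle,\qquad\ell^i_\zeta(z)=\Phi_i(\zeta)+\langle L_i\eta_i-w_i,z-\beta_i(\zeta)\rangle.$$
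For large $R$, we have $L_i\ge0$. Since $\beta_i$ is $C^{1,1}$, we also have
$$R(\zeta'-\zeta)^2+\big\langle\mu\mathbf e+w_i(\zeta),\ \beta_i(\zeta')-\beta_i(\zeta)-(\zeta'-\zeta)\beta_i'(\zeta)\big\rangle\ge0.$$
Combining this with (6), we obtain, for $\zeta,\zeta'\in[0,\varepsilon]$,

$$\ell^i_\zeta(z)\le\Phi_i(\zeta')-\langle w_i(\zeta),z-\beta_i(\zeta')\rangle\qquad(z\in K+\zeta'\theta).\tag{14}$$

*Step 3: compatibility.* Let $\varphi_{k+1}$ be the supremum of $\varphi_k$, the $\ell_\zeta^i$, and the $\ell_s$ with $s\ge s_\varepsilon$. We check that it takes the prescribed values $\Phi_1,\Phi_2,\Phi$ on the new orbit and equals $\varphi_k$ on $O_k\cup O_k'$.

First consider $\ell^i_\zeta$ on the branches. As $\varepsilon\to0$, the directions of $w_1$, of $\mu\mathbf e+w_1$ and of $\beta_2-\beta_1$ approach $P$ uniformly. For small $\varepsilon$ and $q=\beta_2(\zeta')-\beta_1(\zeta')$, it follows that
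$$\langle\mu\mathbf e+w_1(\zeta),q\rangle\ge0,\qquad-\langle\mu\mathbf e+w_2(\zeta),q\rangle\ge(\sqrt2M-1-\mu)\|q\|\ge0.$$
By (14), $\ell^i_\zeta(\beta_j(\zeta'))\le\Phi_j(\zeta')$ for all $i,j$.

Next use (14) with $\zeta'=0$. For $z\in O_k\cup D_k$ and small $\varepsilon$, we get $\ell^1_\zeta(z)\le-\langle w_1,z-x_k\rangle\le0$, by the property of $O_k$ and by (9). For $s\ge s_\varepsilon$,
$$\ell^2_\zeta(\delta(s))\le\Phi(s_\varepsilon)-(\sqrt3M-1)(s-s_\varepsilon)\le\Phi(s).$$
On $O_k$, (9) and (13) give $\ell^2_\zeta\le\Phi_*+M/\lambda-M\rho_{k+1}/2+\rho_{k+2}\le0\le\varphi_k$.

For small $\varepsilon$, the points $\beta_i(\zeta)-\zeta\theta$ are close to $U_k$. By compactness, $\langle\eta_i,\beta_i(\zeta)-\zeta\theta-z\rangle\ge c>0$ for $z\in O_k'$. Hence $\ell^i_\zeta\le-cR+O(1)\le\varphi_k$ on $O'_k$ for large $R$.

It remains to consider $\varphi_k$ and the $\ell_s$. Step 1 gives the required bounds on $B_k$ and $D_k$. In particular, these functions are at most $\Phi_i(0)$ at $\beta_i(0)$. Their Lipschitz constants do not depend on $R$, so for large $R$ they are at most $\Phi_i(\zeta)$ at $\beta_i(\zeta)$. This completes the check.

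Each new affine function therefore supports $\varphi_{k+1}$ at its own point of the orbit, and the old subgradients remain subgradients. So the extended curve solves (1) for $\partial\varphi_{k+1}$.

Put $O_{k+1}=\delta([s_\varepsilon,l])$, and let $O'_{k+1}$ be the union of $\overline{B_k}$ and the two branches. For small $\varepsilon$, these sets have the required properties. Indeed, $\Phi$ decreases along $D_k$, we have $h>\rho_{k+1}$ on $U_{k+1}$, and (3) gives $\langle\nu(x),x-z\rangle>0$ for $x\in U_{k+1}$ and $z\in U_k$.

Finally, $\varphi=\sup_k\varphi_k$ equals $\varphi_k$ on $O_k\cup O_k'$. So it is finite, and the whole curve solves (1) for $\partial\varphi$. Stage $k$ lasts at most $3\cdot2^{-k}$, and $\|x\|\ge\rho_k-1$ during it. Hence the solution explodes. We set $\zeta=0$ from the explosion time onwards. $\square$

We can now state the classification.

**Theorem 4.6:** *Let $K\subset\mathbb R^d$ be an obstacle and $C=\mathbb R^d\setminus\operatorname{int}K$. The following assertions are equivalent, where (ii)–(iv) are required for all $T>0$ and all initial points.*

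(i) *$K$ is hyperbolic.*

(ii) *For every maximal monotone $A$ with $\operatorname{dom}A=\mathbb R^d$ and every absolutely continuous $z:[0,T]\to\mathbb R^d$, problem (1) with $C(t)=C+z(t)$ has a global solution.*

(iii) *For every maximal monotone $A$ with $\operatorname{dom}A=\mathbb R^d$, problem (1) with $C(t)\equiv C$ has a global solution.*

(iv) *For every convex $\varphi:\mathbb R^d\to\mathbb R$ and every $1$-Lipschitz $z:[0,T]\to\mathbb R^d$, problem (1) with $A=\partial\varphi$ and $C(t)=C+z(t)$ has a global solution.*

**Proof:** (i) $\Rightarrow$ (ii): By Lemma 2.3, $h\le\rho$ on $\Sigma$ for some $\rho\ge0$. Hence $\omega\le\rho+\max_{[0,T]}\|z\|$, and Theorem 3.2 applies.

(ii) $\Rightarrow$ (iii) and (ii) $\Rightarrow$ (iv) are immediate.

(iii) $\Rightarrow$ (i) and (iv) $\Rightarrow$ (i): Suppose that $K$ is not hyperbolic. Exploding solutions are given by Lemma 4.1 if $\operatorname{bar}K$ is not closed, and by Lemmas 4.4 and 4.5 if it is closed. By uniqueness, there is no global solution from the same initial point. $\square$

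**Remark 2:** In the plane, a closed barrier cone is finitely generated, which forces $K$ to be hyperbolic. By Lemma 4.1, translations at constant velocity are therefore enough in (iv) when $d=2$.

The other case does occur in $\mathbb R^3$. Take affine functions $\chi_j$ that have maximum $j$ on the closed unit disc and are positive on pairwise disjoint caps of it. Let $f^*=\sup_j\max\{0,\chi_j\}$ on the disc and $+\infty$ elsewhere. This function is finite but unbounded on the disc. So $\operatorname{epi}f+\mathbb B$ has a closed barrier cone and is not hyperbolic.

## 5. Conclusion

A prox-regular constraint can make a monotone flow explode, even when the operator is everywhere defined. For exteriors of convex obstacles in finite dimension, this is possible exactly when the obstacle is not hyperbolic. For general prox-regular sets, the sharp growth thresholds are $\alpha p=1$ for monotone operators and $\alpha p=2$ for subdifferentials under Lipschitz motion.

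Two questions are left open. We do not know whether Theorem 4.6 extends to infinite dimension for operators bounded on bounded sets. Nor do we know whether translations at constant velocity suffice in (iv) when $d\ge3$ and the barrier cone is closed.
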